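# Sharp Rates for Monotone Newton Feasibility Solvers in Anytime Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what can be gained by retuning the Newton feasibility solver in the anytime Model Predictive Control (MPC) scheme of Bemporad, Bernardini and Patrinos. We allow any scalar regularization of the full generalized Hessian, and any step size up to one that does not increase the squared violation. For each $q\ge2$ we give a fixed system of $q$ convex quadratic inequalities on which all such methods need $\Omega(\epsilon^{-\alpha_q})$ iterations to reach accuracy $\epsilon$ from an open set of initial points, where $\alpha_q=\frac23(1-2^{1-q})$. The exponent is sharp. A variant that solves one piecewise quadratic subproblem per iteration obeys the same lower bound, and needs $O(\epsilon^{-\alpha_q})$ iterations on every system with $q$ convex quadratic constraints, any number of affine ones, and a nonempty bounded solution set. We also show that the original solver can converge only linearly on four linearly independent, strictly feasible linear inequalities.

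## I. Introduction

An embedded MPC controller must deliver its input within a sampling period, so the worst-case iteration count of its solver is part of the design. Such counts are available for gradient methods [1], [2]. The anytime scheme of Bemporad, Bernardini and Patrinos [3] takes another route. Any feasible plan guarantees convergence to a target set, and spare time is spent on bisection over the cost level. Each level is tested by a regularized Newton method with line search, applied to the squared constraint violation $F$. The method is proposed in [3] for both linear and quadratic constraints. It is stated there to converge quadratically when the generalized Hessian at the limit is nonsingular, but the number of Newton iterations is not bounded.

For linear inequalities, the unregularized method with exact line search terminates finitely [4]. For convex functions with Lipschitz third derivative, regularized Newton methods reach the rate $O(k^{-3})$, and better rates under uniform convexity [5]. The Hessian of $F$ is discontinuous, however, and the semismooth analysis of [6] gives $O(1/k)$. Local rates under Hölderian error bounds are known for problems with continuous Hessians or Jacobians [7], [8].

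On the negative side, lower bounds for families of regularized Newton methods were obtained in [9] from nonconvex functions built by interpolation. That a curved valley obstructs monotone descent is the classical Maratos effect [10], and Jarre [11] derived an iteration bound from such a valley for a nonconvex function. These results do not determine the rate on a fixed system of convex quadratic inequalities.

In this paper we find the best worst-case rate of a class of monotone Newton methods containing the solver of [3]. With $q\ge2$ quadratic constraints and a nonempty bounded feasible set, the iteration count is of order

$$\epsilon^{-\alpha_q},\qquad \alpha_q\triangleq\tfrac23\left(1-2^{1-q}\right). \tag{1}$$

The exponents for $q=2,3,4$ are $\frac13,\frac12,\frac7{12}$, whereas $O(\log(1/\epsilon))$ iterations suffice for $q\le1$. The hard instance is the chain of parabolas familiar from the theory of error bounds [12], [13]. What is new is its analysis under arbitrary regularizations, step sizes and feasible cost levels, with no sufficient decrease condition. The difficulty is that a method may keep $F$ large on purpose, so as to afford long steps later.

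Section II defines the class of methods. Section III proves the lower bound and applies it to MPC, and Section IV proves the matching upper bound. Section V treats linear constraints.

### A. Notation

We write $a_+=\max\{a,0\}$, componentwise for vectors. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and $A>0$ means that the matrix $A$ is positive definite. A superscript $+$ marks a quantity evaluated at the next iterate. The positive constants $c$ and $C$ may change from line to line.

## II. Monotone Newton Steps

Consider the problem of finding a point of

$$\mathcal C\triangleq\{x\in\mathbb R^n:\ f_i(x)\le0,\ i=1,\dots,m\},$$

where the $f_i$ are convex polynomials of degree at most two, $q$ of which are not affine. For fixed weights $\omega_i\in(0,1]$, let

$$F(x)=\tfrac12\sum_i\omega_i f_i(x)_+^2,\qquad W(x)=\sum_i\omega_if_i(x)_+\nabla^2f_i .$$

The weights account for a rescaling of the constraints, and equal one in [3]. At a point $x$, let $\ell_i(d)=f_i(x)+\nabla f_i(x)'d$ and $I(x)=\{i:f_i(x)\ge0\}$. The regularized Newton direction of [3] solves

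$$\min_d\ \tfrac12\sum_{i\in I(x)}\omega_i\ell_i(d)^2+\tfrac12d'(W(x)+\delta I)d. \tag{2}$$

We also admit the composite model in the sense of Fletcher [14], which selects the violated constraints after the step:

$$\min_d\ M(d)\triangleq\tfrac12\sum_{i=1}^m\omega_i\ell_i(d)_+^2+\tfrac12d'(W(x)+\delta I)d. \tag{3}$$

**Definition 1.** The update $x^+=x+\tau d$ is a *monotone Newton step* if $d$ solves (2) or (3) for some $\delta\ge0$ with $W(x)+\delta I>0$, and

$$0<\tau\le1,\qquad F(x^+)\le F(x).$$

No limit is placed on the effort spent in choosing $\delta$ and $\tau$. Algorithm 1 of [3] uses (2) with $\delta=\zeta\|\nabla F(x)\|$. It takes the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ such that

$$F(x+\tau d)\le F(x)+\sigma\tau\nabla F(x)'d, \tag{4}$$

where $\zeta\in(0,1)$ and $\sigma\in(0,\frac12)$.

## III. Lower Bound for Quadratic Constraints

Let $q\ge2$ and $D=2^q$, and consider the strictly feasible problem

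$$\min_{x\in\mathbb R^q}\ x_q^2\qquad\text{s.t.}\quad x_i^2\le x_{i+1},\quad i=1,\dots,q-1, \tag{5}$$

whose optimal value is zero. Testing a cost level $t\ge0$ means solving the feasibility problem with

$$f_i(x)=x_i^2-x_{i+1}\quad(i<q),\qquad f_q(x)=x_q^2-t. \tag{6}$$

We measure infeasibility and suboptimality together by

$$e(x)\triangleq\max\{f_1(x),\dots,f_{q-1}(x),x_q^2\}.$$

Initial points are taken in the open set

$$\mathcal X\triangleq\{x:\ x_i>0\ (i\le q),\ \ f_i(x)>0\ (i<q)\},$$

on which $x_i\le x_1^{2^{i-1}}$.

### A. An invariant set

Fix $x\in\mathcal X$ and a direction $d$ as in Definition 1, and omit the arguments of $f_i$ and $\ell_i$. For (2), let $p_i=\omega_i\ell_i$ if $i\in I(x)$ and $p_i=0$ otherwise. For (3), let $p_i=\omega_i(\ell_i)_+$. Put $w_i=\delta+2\omega_i(f_i)_+>0$ and $p_0=d_{q+1}=0$. In both cases the optimality conditions are

$$w_id_i=p_{i-1}-2x_ip_i,\qquad \ell_i=f_i+2x_id_i-d_{i+1}. \tag{7}$$

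Moreover,

$$f_i(x+\tau d)=(1-\tau)f_i+\tau\ell_i+\tau^2d_i^2. \tag{8}$$

**Lemma 2.** *Let $x\in\mathcal X$ and $t\ge0$. Then $\ell_i>0$ for $i<q$, and $0\le p_q\le x_1^D$. For every $\tau\in(0,1]$, the point $x^+=x+\tau d$ lies in $\mathcal X$ and satisfies $x_1/2<x_1^+<x_1$.*

*Proof.* The inequalities $p_q<0$ and $d_q>0$ cannot hold together. Indeed, the first requires direction (2) with $f_q\ge0$, and then the second gives $\ell_q>0$.

Suppose that $j<q$ is the first index with $\ell_j\le0$. Then $p_j\le0\le p_{j-1}$, so (7) gives in turn $d_j\ge0$, $d_{j+1}>0$ and $p_{j+1}<0$. In particular $\ell_{j+1}<0$, and the last two deductions can be repeated up to $d_q>0$, $p_q<0$. This is a contradiction, so $\ell_i>0$ for all $i<q$. Also $p_q\ge0$, since $p_q<0$ would give $d_q>0$ by (7).

If $p_q=0$ then $d_q>0$, and if $p_q>0$ then $2x_qd_q>t-x_q^2$. In either case $d_q>-x_q/2$. For $i<q$, the inequality $\ell_i>0$ reads $2x_id_i>x_{i+1}+d_{i+1}-x_i^2$. Backward induction gives $d_i>-x_i/2$ for all $i$. Together with (8), this proves $x^+\in\mathcal X$.

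Finally, $d_1=-2x_1p_1/w_1<0$. Since $x+d\in\mathcal X$, we get $p_q\le(\ell_q)_+\le(x_q+d_q)^2\le x_1^D$. ∎

### B. Estimates for one step

For a monotone Newton step from $x\in\mathcal X$, define

$$r=x_1,\qquad s=r-r^+,\qquad \rho=r^{(2D-1)/3},\qquad \nu=\Big(\sum_{i<q}\omega_if_i^2\Big)^{1/2},$$

and let $\kappa=1/(1+\delta)$ and $\theta=\tau\kappa$. The aim is to show that the progress $s$ is $O(\rho)$ on average. For $r\le\frac14$ we have

$$(f_i)_+\le r^{2^i},\qquad \nu\le Cr^2,\qquad r^D\le\rho\le r^2,\qquad r^{3D/2}\le\rho^2. \tag{9}$$

**Lemma 3.** *There are $\bar r,c,C>0$, depending only on $q$ and the weights, such that every monotone Newton step from $x\in\mathcal X$ with $r\le\bar r$, at any level $t\ge0$, satisfies*

(i) $\nu^+\le(1-c\theta)\nu+C(s^2+\rho^2)$;

(ii) $\sqrt{f_1^+}\ge\max\{s,\,(1-2\theta)\sqrt{f_1}\}$;

(iii) $\sqrt{\nu^+}\le\sqrt\nu+C\rho$;

(iv) $s\le C(\theta r\nu+\rho)$ *or* $f_1\le C\rho^2$.

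*Proof.* Take $\bar r\le\frac14$. For $i<q$ let

$$z_i=\frac{2x_{i+1}p_{i+1}}{\omega_i}\ge0,\qquad \kappa_i=\frac{\omega_i}{\omega_i+w_{i+1}}.$$

Since $\delta\le w_{i+1}\le\delta+1$, we have $c\kappa\le\kappa_i\le\kappa$. Substituting $p_i=\omega_i\ell_i$ in (7) gives

$$d_{i+1}=\kappa_i(f_i+2x_id_i-z_i), \tag{10}$$

$$\ell_i=(1-\kappa_i)(f_i+2x_id_i)+\kappa_iz_i. \tag{11}$$

Starting from $d_1<0$, (10) yields $(d_i)_+\le C\kappa\nu$ for all $i$. Hence $\ell_i\le C\nu+z_i$ by (11). Lemma 2 and (9) give $z_{q-1}\le C\rho^2$. As $z_{i-1}\le Cr\ell_i$ for $1<i<q$, backward induction gives $z_i\le C(r\nu+\rho^2)$. Returning to (10) and (11), we obtain

$$|d_i|\le C\kappa(\nu+\rho^2)+Cr^{2^{i-1}-1}|d_1|\qquad(i\le q), \tag{12}$$

$$\ell_i\le(1-c\kappa)f_i+C\kappa(r\nu+\rho^2)\qquad(i<q). \tag{13}$$

*(i)* Insert (12) and (13) in (8), and use $s=\tau|d_1|$ and (9). For $i<q$ this gives

$$0<f_i^+\le(1-c\theta)f_i+C\theta r\nu+C(s^2+\rho^2).$$

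Take the weighted norm. For small $\bar r$, the term $C\theta r\nu$ is absorbed by halving $c$.

*(ii)* By (8), $f_1^+\ge s^2$. If $\delta>0$, then (7) gives $-d_1\le2r\ell_1/\delta$ and $d_2\le\ell_1/\delta$. Thus

$$f_1=\ell_1-2rd_1+d_2\le(1+2/\delta)\ell_1,$$

so $\ell_1\ge(1-2\kappa)f_1$. The last inequality is trivial for $\delta=0$. By (8), $f_1^+\ge(1-2\theta)_+f_1$, which implies the claim.

*(iii)* From $F(x^+)\le F(x)$, the convexity of $a\mapsto a_+^2$, and (12),

$$(\nu^+)^2-\nu^2\le\omega_q\big[(f_q)_+^2-(f_q^+)_+^2\big]\le4x_q^3\tau|d_q|\le C\rho^2(\nu+\rho^2)+C\rho^3s.$$

Put $u=\sqrt{\nu^+}$, so that $s\le Cu$ by (ii). Then $u^4\le v^4+C\rho^3u$ with $v=\sqrt\nu+C\rho$. If $u>v$, then $u^4-v^4\ge u(u-v)^3$, whence $u-v\le C\rho$.

*(iv)* Let $\mu=\max_i(f_i)_+$ and $y=|d_1|/r$, and let $K\ge1$ be a large constant. If $y\le K\kappa\mu$, then $s\le K\theta r\mu$. Since $\mu\le C\nu+r^D$, the first alternative holds.

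Assume now that $y>K\kappa\mu$. We claim that, for $K$ large enough,

$$w_{i+1}d_{i+1}\le p_i/2\qquad(i<q). \tag{14}$$

By (7), inequality (14) for an index $i$ implies

$$p_i\le4x_{i+1}p_{i+1}\le p_{i+1}. \tag{15}$$

Let $j\ge1$ be the largest index such that $d_i\le-yx_i$ for all $i\le j$. Then (14) is trivial for $i<j$, so suppose that $j<q$. The constants in the rest of the proof of (14) do not depend on $K$.

From $0<\ell_j<f_j-2yx_j^2+yx_{j+1}$ and $x_j^2>x_{j+1}$, we get $f_j>yx_{j+1}$. From (7) we get $p_j\ge yw_j/2$, and from (10) we get $d_{j+1}\le\kappa f_j$. Therefore

$$w_{j+1}d_{j+1}\le\kappa f_j(\delta+2\mu)\le\kappa\mu(\delta+2f_j)\le C\kappa\mu w_j\le Cp_j/K,$$

which gives (14) for $i=j$. By (15),

$$p_{j+1}\ge\frac{yw_j}{8x_{j+1}}\ge cy(\delta+y).$$

For $j<i<q$, use $(d_{i+1})_+\le C\kappa\mu$ and $\mu=\kappa\mu+\delta\kappa\mu\le y+\delta$ to obtain

$$w_{i+1}d_{i+1}\le C\kappa\mu(\delta+\mu)\le Cy(\delta+y)/K\le p_{j+1}/2.$$

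Induction on $i$, using (15), gives $p_i\ge p_{j+1}$ and (14) for all these indices.

Chaining (15) now yields $p_1\le4^{q-1}x_2\cdots x_q\,p_q\le Cr^{2D-2}$. Hence

$$2\omega_1f_1s\le w_1|d_1|=2rp_1\le C\rho^3,$$

so either $s\le\rho$ or $f_1\le C\rho^2$. ∎

### C. The iteration bound

**Theorem 4.** *Fix $q\ge2$, the weights, and $x^0\in\mathcal X$. There is $c>0$ with the following property. If each $x^{k+1}$ is obtained from $x^k$ by a monotone Newton step for (6), at an arbitrary level $t_k\ge0$, then*

$$e(x^k)\ge c\,(k+1)^{-1/\alpha_q}\qquad\text{for all }k\ge0.$$

*Proof.* For a large constant $K$, define

$$\psi=K\sqrt\nu-\sqrt{f_1},\qquad V=r-\nu-\min\{\psi,r/2\}.$$

Neither function depends on the level. We fix $K$ first, and then decrease $\bar r$ as needed. Since $f_1\le C\nu$, we may assume that $\psi\ge0$, and then that $r/4\le V\le r$ for $r\le\bar r$. We show that every step with $r\le\bar r$ satisfies

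$$V^+\ge V-C\rho. \tag{16}$$

Suppose first that $s\le C(\theta r\nu+\rho)$. For small $\bar r$, Lemma 3(i) gives

$$\nu^++s\le\nu+C\rho,\qquad \sqrt{\nu^+}\le(1-c\theta)\sqrt\nu+C\rho.$$

By Lemma 3(ii),

$$\psi^+\le\psi-cK\theta\sqrt\nu+2\theta\sqrt{f_1}+CK\rho.$$

For $K$ large, the two middle terms have a nonpositive sum. As $r^+<r$, the minimum in $V$ increases by at most $C\rho$, and (16) follows.

Otherwise $f_1\le C\rho^2$, by Lemma 3(iv). Then $\nu\le Cr^4$ by (9), so $\psi\le r/2$ for small $\bar r$. Parts (ii) and (iii) of the lemma give

$$\psi^+\le K\sqrt\nu+C\rho-s\le\psi-s+C\rho,\qquad \nu^+\le\nu+C\rho.$$

Hence $V^+\ge r-s-\nu^+-\psi^+\ge V-C\rho$, which proves (16).

Let $\beta=(2D-4)/3=D\alpha_q$, so that $\rho=r^{1+\beta}$. By (16), $V^+\ge V(1-CV^\beta)$. For small $\bar r$ this implies $(V^+)^{-\beta}\le V^{-\beta}+C$. By Lemma 2, $x_1^k$ is decreasing, and the first iterate with $r\le\bar r$, if there is one, has $r\ge\min\{x_1^0,\bar r/2\}$. Summing from that iterate gives

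$$x_1^k\ge c(k+1)^{-1/\beta}\qquad\text{for all }k.$$

Finally, if $e=e(x)\le1$, then $x_q\le e^{1/2}$ and $x_i^2\le x_{i+1}+e$ give $x_1\le2e^{1/D}$ by backward induction. Thus $e(x^k)\ge\min\{1,(x_1^k/2)^D\}$. ∎

Since the level may change at every step, Theorem 4 bounds the total number of Newton iterations over all calls of an outer algorithm. Calls may be interrupted by any rule. They may also be restarted from any earlier iterate, because each point produced within $k$ steps ends a sequence of at most $k$ steps from $x^0$. Taking $t_k\equiv0$ gives the bound for one fixed feasibility problem, for which $e(x)\le\|f(x)_+\|$.

The theorem does not extend to the Gauss–Newton variant mentioned in [3], which omits $W$. With $t=\delta=0$ and unit steps, that variant gives $x_q^+=x_q/2$ and $x_i^+=(x_i^2+x_{i+1}^+)/(2x_i)$. On $\mathcal X$, backward induction yields $0<x_i^+/x_i\le1-2^{i-q-1}$, and (8) gives $f_i^+=d_i^2>0$. Its iterates therefore stay in $\mathcal X$ and converge linearly on this instance.

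### D. Consequences for feasibility-based MPC

Problem (5) arises in the MPC formulation of [3]. Take the scalar model $x_{k+1}=u_k$ with $x_0=0$, the stage constraint $x_k^2-u_k\le0$, and the horizon $N=q$. Let the stage costs be zero and the terminal cost be $x_N^2$. The target set $\{x:x^2-1\le0\}$ is constrained controlled invariant under $u=x^2$.

In the variables $x_k=u_{k-1}$, the constraints additional to (5) are $x_1\ge0$, $x_N^2\le1$, and the stability constraint. With a budget $\phi>0$ and slack variables $\eta_1,\dots,\eta_{N-1}$, the latter reads

$$x_k^2-1\le\eta_k,\qquad\eta_k\ge0,\qquad\sum_k\eta_k\le\phi.$$

This MPC problem is strictly feasible. Start the solver in $\mathcal X$ with $x_1<1$ and with positive slacks of sum less than $\phi$. Extend the direction for (6) by zero in the slack variables. By Lemma 2, the additional constraints hold strictly along the whole step, and by convexity so do their linearizations. They therefore affect neither (2) nor (3).

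Bisection from the lower bound zero tests only levels $t\ge0$. By Theorem 4, it takes $\Omega(\epsilon^{-\alpha_N})$ steps before a Newton iterate is both $\epsilon$-feasible and $\epsilon$-optimal. In anytime terms, doubling the computation improves this lower bound on the error only by the constant factor $2^{1/\alpha_N}\le8$.

## IV. A Matching Upper Bound

We return to a general system and absorb the weights into the $f_i$. Write

$$f(x+d)=\ell(d)+h(d),\qquad h_i(d)=\tfrac12d'\nabla^2f_i\,d\ge0,$$

and choose $L>0$ with $\|h(d)\|\le L\|d\|^2$. Let $D=2^{\max\{q,1\}}$.

> **Algorithm 1.** Given $x^0$ and $\zeta>0$, repeat while $F(x)>0$:
>
> 1. Set $\delta=\zeta F(x)^{(2D-1)/(3D)}$.
> 2. Solve (3) for $d$, and set $\Delta=M(0)-M(d)$.
> 3. Take the largest $\tau\in\{1,\frac12,\frac14,\dots\}$ with $F(x+\tau d)\le F(x)-\tau\Delta/2$.
> 4. Replace $x$ by $x+\tau d$.

The analysis uses a local form of the error bound of Wang and Pang [12]. A proof is included to make the dependence on $q$ explicit.

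**Lemma 5.** *If $\mathcal C\neq\emptyset$, then on every bounded set $\operatorname{dist}(x,\mathcal C)\le C\|f(x)_+\|^{2^{-q}}$ for some $C$.*

*Proof.* For $q=0$ this is Hoffman's bound [15]. Let $q\ge1$ and $\varepsilon=\|f(x)_+\|$, and let $P$ be the polyhedron defined by the affine constraints. By Hoffman's bound, the projection $\hat x$ of $x$ on $P$ satisfies $\|x-\hat x\|\le C\varepsilon$. Hence $\|f(\hat x)_+\|\le C\varepsilon$.

If some $z\in P$ satisfies all nonaffine constraints strictly, the segment from $\hat x$ to $z$ meets $\mathcal C$ within distance $C\varepsilon$ of $\hat x$, and we are done.

Otherwise, separation gives a nonzero $\lambda\ge0$, supported on the nonaffine constraints, with $\lambda'f\ge0$ on $P$. Fix $\bar x\in\mathcal C$. It minimizes $\lambda'f$ on $P$ with value zero, so $\lambda'h(y-\bar x)\le\lambda'f(y)$ for $y\in P$. Choose $j$ with $\lambda_j>0$. The vector $(\nabla^2f_j)(y-\bar x)$ then vanishes for $y\in\mathcal C$, and has norm at most $C\sqrt\varepsilon$ at $y=\hat x$.

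Replace the constraint $f_j\le0$ by its linearization at $\bar x$ and the linear equations $(\nabla^2f_j)(y-\bar x)=0$. The new system defines the same set, has $q-1$ nonaffine constraints, and has violation at most $C\sqrt\varepsilon$ at $\hat x$. The result follows by induction. ∎

**Theorem 6.** *Let $\mathcal C$ be nonempty and bounded. If $q\ge2$, the iterates of Algorithm 1 satisfy*

$$\|f(x^k)_+\|\le Ck^{-1/\alpha_q}\qquad(k\ge1),$$

*where $C$ depends on the system, $x^0$ and $\zeta$. If $q\le1$, then $F(x^k)$ decreases geometrically.*

*Proof.* The convex function $F$ has a nonempty bounded set of minimizers, so $\{F\le F(x^0)\}$ is bounded. Let $x$ be an infeasible point of this set, and let $x+\bar d$ be its projection on $\mathcal C$. By Lemma 5, $\|\bar d\|\le R\triangleq KF^{1/(2D)}$ for a constant $K$.

We first bound $\Delta$ from below. Fix $i$, and put $a=(f_i)_+$ and $b=h_i(\bar d)$. As $\ell_i(\bar d)\le-b$, we have $\ell_i(\lambda\bar d)\le(1-\lambda)a-\lambda b$ for $\lambda\in[0,\frac13]$. For these $\lambda$,

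$$\tfrac12\big((1-\lambda)a-\lambda b\big)_+^2+\lambda^2ab\le\tfrac12(1-\lambda)a^2+\lambda^4b^2. \tag{17}$$

Indeed, if the positive part vanishes, (17) follows from $\lambda^2ab\le a^2/4+\lambda^4b^2$. If it does not, bound one factor of the square by $(1-\lambda)a$ and use $\lambda\le(1-\lambda)/2$.

Since $\frac12d'Wd=f_+'h(d)$ for every $d$, summing (17) gives

$$\Delta\ge M(0)-M(\lambda\bar d)\ge\lambda F-\tfrac12\delta\lambda^2R^2-L^2\lambda^4R^4.$$

By the choice of $\delta$, we have $F/R=c_0\delta^{3/2}$ for a constant $c_0>0$. Also $\sqrt\delta/R$ is proportional to $F^{(D-2)/(3D)}$, and so is bounded. Taking $\lambda=\eta\sqrt\delta/R$ with a small constant $\eta>0$, we get $\lambda\le\frac13$ and

$$\Delta\ge(c_0\eta-\tfrac12\eta^2-L^2\eta^4)\delta^2\ge c\delta^2. \tag{18}$$

We next bound the step size. Let $p=\ell(d)_+$. All real $u,v$ satisfy

$$\tfrac12u_+^2\ge\tfrac12v_+^2+v_+(u-v)+\tfrac12(u_+-v_+)^2.$$

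Apply this with $u=f_i$ and $v=\ell_i(d)$, and sum over $i$. Optimality in (3) gives $p'(f-\ell(d))=d'(W+\delta I)d$, and hence

$$\Delta\ge\tfrac12\|p-f_+\|^2+\tfrac12\delta\|d\|^2.$$

With $\xi=L\sqrt{2\Delta}/\delta$, it follows that $\|p-f_+\|\le\sqrt{2\Delta}$ and $\|h(d)\|\le\xi\sqrt{2\Delta}$. For $\tau\in(0,1]$ we have, componentwise,

$$f(x+\tau d)_+\le f_++\tau(p-f_+)+\tau^2h(d).$$

Expanding the square and using convexity of the squared norm,

$$\begin{aligned}F(x+\tau d)&\le(1-\tau)F+\tau M(d)+\tau^3(p-f_+)'h(d)+\tfrac12\tau^4\|h(d)\|^2\\&\le F-\tau\Delta\,(1-2\tau\xi-\tau^2\xi^2).\end{aligned}$$

The test in Step 3 therefore holds whenever $\tau\xi\le\frac15$, and the accepted step satisfies $\tau\ge\min\{1,1/(10\xi)\}$. By (18),

$$F-F^+\ge c\min\{\Delta,\delta\sqrt\Delta\}\ge c\delta^2\ge cF^{1+(D-2)/(3D)}.$$

For $D=2$ this is geometric decrease. For $q\ge2$ the exponent equals $1+\alpha_q/2$, so $F^{-\alpha_q/2}$ increases by at least a constant at every step. ∎

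Algorithm 1 takes monotone Newton steps, so Theorems 4 and 6 together establish (1) for this class. For system (6) with $t=0$, Lemma 2 shows that directions (2) and (3) coincide on $\mathcal X$. The lower bound is thus attained on that instance with one linear system per iteration.

The exponent $\alpha_q$ agrees with the one obtained by formally inserting the growth order $2^{q+1}$ in the upper bounds of [5]. Those bounds require a Lipschitz third derivative and uniform convexity, neither of which $F$ has in general.

## V. Polyhedral Constraints

System (6) loses strict feasibility at the optimal level. The next result shows that the solver of [3] can miss superlinear convergence even on a strictly feasible linear system. The cause is different. After a unit step, the regularization leaves small residuals of either sign, and a constraint with a negative residual disappears from (2). All weights equal one in this section.

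**Theorem 7.** *Let $\sigma\in(0,\frac12)$ and $0<a<\sqrt{1-2\sigma}$. There are a nonsingular $A\in\mathbb R^{4\times4}$, a nonempty open cone $U$ and $\bar\delta>0$ with the following property. Let $f(x)=Ax$ and $x^0\in U$, and use direction (2) with the line search (4) and any $\delta_k\in(0,\bar\delta]$ tending to zero. Then all steps are unit steps, no iterate is feasible, $x^k\to0$, and*

$$\lim_{k\to\infty}\frac{\|f(x^{k+1})_+\|}{\|f(x^k)_+\|}=\lim_{k\to\infty}\frac{\|x^{k+1}\|}{\|x^k\|}=a.$$

*In particular, this holds for Algorithm 1 of [3] from every sufficiently small $x^0\in U$.*

*Proof.* Choose $b$ with $2a-1<b<a^2$, and let

$$B=\begin{bmatrix}1&a&b&a\\a&1&a&b\\b&a&1&a\\a&b&a&1\end{bmatrix}.$$

Its eigenvalues $1+b\pm2a$ and $1-b$ are positive. Set $A=B^{-1/2}$. With indices modulo four and a small $\gamma>0$, define

$$U_j=\{x:\ -\gamma f_j<f_{j+1}<0,\ \ 0<f_{j+2}<\gamma f_j,\ \ 0<f_{j+3}<\gamma f_j\},$$

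and let $U=U_1$.

For $x\in U_j$, the set $I(x)$ omits only $j+1$. Let $f^+=f+Ad$ and $v=B(f-f^+)$. The optimality condition of (2) is $A'p+\delta d=0$, where $p_{j+1}=0$ and $p_i=f_i^+$ otherwise. Equivalently $p=\delta v$, which for $\delta>0$ means

$$f_i^+=\delta v_i\quad(i\ne j+1),\qquad v_{j+1}=0. \tag{19}$$

This linear system for $f^+$ remains nonsingular at $\delta=0$. When $\delta=0$ and $f$ is the $j$th unit vector, it gives

$$f_{j+1}^+=a,\qquad v_{j+2}=b-a^2<0,\qquad v_{j+3}=a(1-b)>0,\qquad v_j=1-a^2>0.$$

In the same limit, $F(x+d)/F(x)=a^2$ and $\nabla F(x)'d/F(x)=-2$. Thus (4) holds strictly for $\tau=1$.

By continuity and homogeneity, for small $\gamma$ and $\bar\delta$ the following hold for all $x\in U_j$ and $0<\delta\le\bar\delta$:

- the three signs of $v$ are as above;
- $f_{j+1}^+\ge af_j/2$ and $\|v\|\le Cf_j$;
- the unit step is accepted and reduces $F$ by a fixed factor.

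Decrease $\bar\delta$ so that $C\bar\delta<\gamma a/2$. Then (19) gives $x+d\in U_{j+1}$. The iterates cycle through the four cones, so they remain infeasible and tend to zero.

Since $\delta_k\to0$, (19) shows that the three small residuals become negligible relative to the large one. Both limits follow, the second because $\|x\|^2=f'Bf$ and $B$ has unit diagonal.

For Algorithm 1 of [3] we have $0<\delta_k\le\zeta\|A\|\sqrt{2F(x^k)}$. If $x^0$ is small, induction shows that this stays below $\bar\delta$ and tends to zero. ∎

Here the generalized Hessian at the limit is the nonsingular matrix $A'A$, and $\mathcal C$ has nonempty interior. Hence nonsingularity of that one matrix, the condition given in [3, Section III], does not imply quadratic convergence. With $\sigma=10^{-4}$, the asymptotic factor can exceed $0.9998$.

The regularization is responsible for this behavior. The limiting step with $\delta=0$ in (19) keeps all four indices in $I(x^+)$, and the next unregularized step reaches $\mathcal C$.

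## VI. Conclusions

For nonempty bounded feasible sets with $q\ge2$ convex quadratic constraints, the best worst-case iteration exponent of monotone Newton methods is $\frac23(1-2^{1-q})$. No choice of scalar regularization, damping, fixed constraint scaling or feasible cost levels avoids the lower bound. A logarithmic iteration count for general quadratically constrained MPC therefore requires something outside this setting, such as a different Hessian model or nonmonotone steps. For linear constraints, the regularization alone can turn finite termination into slow linear convergence.

Two limits of the results should be noted. The cost in (5) is only positive semidefinite, so Theorem 4 makes no claim about strictly feasible MPC problems with positive definite cost. Also, Theorem 6 uses direction (3), and it remains open whether some tuning of the cheaper direction (2) attains the same exponent on every system.
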